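# Input Convex Recurrent Networks over Unbounded Horizons: A Max-Gated Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Input convex recurrent neural networks (ICRNNs) turn model predictive control into convex optimization. It has not been known which systems a single such network can track for all time when memory does not fade. We show that the answer depends on one architectural choice. With ReLU, or any other convex nondecreasing scalar activations, ICRNNs are not universal: a convex system with two states forces the hidden dimension to grow linearly with the horizon. If a unit may take the maximum of several hidden states, then convexity costs no accuracy. On every convex Lipschitz system, bounded max-gated ICRNNs have the same optimal error, uniformly in time, as arbitrary finite-state models. The latter include all recurrent models run in finite precision. We also obtain a universal approximation theorem for cumulative costs, and bounds on the number of hidden units.

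## I. Introduction

Many physical systems remember some events indefinitely. The demand charge of a building depends on its highest load since the billing period began. The wear of a battery depends on the extremes of its charge history. A model that stays in the control loop of such a system must carry this information in a state of fixed size, without its error growing over time.

Chen, Shi and Zhang [1] proposed ICRNNs as models that are both accurate and easy to optimize. They proved that the feedforward version approximates every convex Lipschitz function, and stated the analogous claim for convex dynamical systems without proof. On a fixed horizon, or under fading memory, such a result follows by storing recent inputs and applying a deep convex readout.

In general there is a real obstacle. An ICRNN has a convex and monotone state update at every step. A system whose output is convex in its controls may be presented with a state update that has neither property. Approximating that update does not give a convex model, and small one-step errors can accumulate.

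In this paper we show that the claim of [1] is false when one network must serve all horizons, and we give a repair. **Once units can take maxima of hidden states, an input convex recurrent network matches the accuracy of any finite-memory model of a convex Lipschitz system, up to an arbitrarily small error, for all time.** The competing model may be nonconvex, discontinuous and driven by exogenous signals. No contraction or fading memory is assumed. The reason is structural: the convex envelope of a finite-state model can be certified, to any accuracy, by inspecting the controls at a bounded number of times, however long the history is.

### A. Related Work

Input convex networks were introduced in [2], and the recurrent model of [1] has been developed for control in [3], [4]. That convex monotone dynamics yield convex control problems is studied in [5], [6]. Our main theorem is an approximate converse. Classical approximation theorems on unbounded horizons assume fading memory [7], [8].

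Max units are not new [9], and feedforward convex networks built from them appear in [10]–[12]. Bakaev et al. [13] showed that monotone ReLU networks have order-preserving gradients and cannot approximate the maximum of two inputs. We use that observation. It does not by itself limit ICRNNs, which can choose their own state coordinates and use both signs of the input.

Our positive result uses theorems of Higman [14] and Simon [15]. Explaining the behavior of an automaton by a few short pieces of its input is an idea from property testing [16], [17].

## II. Closed-loop control with max-gated networks

### A. Systems and models

Controls lie in $\mathcal U=[-1,1]^d$. Exogenous signals, such as a quantized temperature or the start of a billing period, lie in a finite set $\Xi$. A *system* $F$ assigns an output $F(\mathbf u,\boldsymbol\xi)\in\mathbb R$ to every $\mathbf u\in\mathcal U^T$ and $\boldsymbol\xi\in\Xi^T$, for every $T\ge1$. It is *convex* if it is convex in $\mathbf u$ for each $T$ and $\boldsymbol\xi$. It is *$L$-Lipschitz* if
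$$|F(\mathbf u,\boldsymbol\xi)-F(\mathbf v,\boldsymbol\xi)|\le L\|\mathbf u-\mathbf v\|_\infty$$
with the same $L$ for all horizons. We omit $\boldsymbol\xi$ when there is no exogenous signal.

A *finite-state model* has a finite state set $Q$, an initial state $q_0$, and the form
$$q_t=\phi(q_{t-1},u_t,\xi_t),\qquad M(\mathbf u,\boldsymbol\xi)=h(q_T).$$
The maps $\phi$ and $h$ are arbitrary. Any fixed RNN, LSTM or simulator executed with finite memory is such a model.

A *monotone convex model* of dimension $n$ has a fixed initial state $z_0\in\mathbb R^n$ and the form
$$z_t=\Phi(z_{t-1},u_t,\xi_t),\qquad y_t=\Psi(z_{t-1},u_t,\xi_t).\tag{1}$$
Here $\Psi$ and all coordinates of $\Phi$ are convex in $(z,u)\in\mathbb R^{n+d}$ and nondecreasing in $z$.

We call (1) a *scalar-activation ICRNN* if these maps are built from the coordinates of $z$ and affine functions of $u$, using nonnegative linear combinations and convex nondecreasing functions $\sigma:\mathbb R\to\mathbb R$. Any depth is allowed within one time step. This includes the network of [1], with stored past inputs counted as part of the state.

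### B. Max gates and convex control

A *max-gated ICRNN* is a model (1) of the form
$$z_t^i=\max_{k\in K_i}\big(z_{t-1}^{j(k)}+p_k^\top u_t+b_k(\xi_t)\big),\qquad y_t=\max_{i\in O}\,(z_t^i+c_i),\tag{2}$$
with finite index sets and the convention $z^0\equiv0$. All recurrent weights are zero or one. The input weights can be made nonnegative by supplying both $u$ and $-u$, as in [1]. The network is *bounded* if its hidden state stays in a bounded set over all inputs and times.

**Proposition 1.** *Every output of (2) is convex in the controls. For a fixed network, minimizing $y_T$ or $\sum_{t\le T}y_t$ under polyhedral control constraints is a linear program with $O(T)$ variables.*

Convexity follows by composition. For the linear program, replace each maximum by the corresponding lower bounds on its left side. Monotonicity makes this relaxation exact.

As an example, consider the largest upward swing of a scalar signal,
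$$F_{\rm sw}(\mathbf u)=\max_{s\le t\le T}(u_t-u_s).\tag{3}$$
It is convex and 2-Lipschitz, and its memory does not fade. Starting from $z_0=(-1,0)$, it is the second state of
$$z_t^1=\max(z_{t-1}^1,-u_t),\qquad z_t^2=\max(z_{t-1}^2,\,z_{t-1}^1+u_t).$$

## III. Efficiency and representation power

### A. Representation power of max-gated networks

**Definition 1.** For two systems, $\|F-G\|$ is the supremum of $|F-G|$ over all horizons, controls and exogenous signals.

**Theorem 1 [Representation power].** *Let $F$ be any system. Suppose $\|F-M\|\le\epsilon_1$ for a finite-state model $M$, and $\|F-H\|\le\epsilon_2$ for a convex Lipschitz system $H$. Then for every $\delta>0$ there is a bounded max-gated ICRNN $G$ with*
$$\|F-G\|\le\epsilon_1+\epsilon_2+\delta.$$

The model $M$ need not be convex, and $H$ may use unlimited memory. Requiring both properties at once costs no more than the sum of the two separate errors. For convex systems we obtain an exact characterization.

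**Corollary 1.** *For every convex Lipschitz system $F$,*
$$\inf_{G\ \text{bounded max-gated}}\|F-G\|\;=\;\inf_{M\ \text{finite-state}}\|F-M\|.$$

The main work is the following lemma. Given $L>0$, let $\breve M(\cdot,\boldsymbol\xi)$ be the largest convex $L$-Lipschitz function below $M(\cdot,\boldsymbol\xi)$. This envelope is taken separately for each horizon and each $\boldsymbol\xi$.

**Lemma 1.** *For every finite-state model $M$ and all $L,\delta>0$, there is one bounded, $L$-Lipschitz, max-gated ICRNN $G$ such that $\breve M-\delta\le G\le\breve M$ on all horizons.*

*Sketch of proof.* Erase the control at a time step by allowing it to take any value. By convexity, we can erase a sparse random set of times while losing little in the envelope. We place the erasures where the reachability relation of the model is idempotent. The resulting partial histories are well-quasi-ordered under further erasure. Each level of the envelope is therefore certified by one of finitely many partial histories, and max gates search for these as the input arrives. The details are in Appendix A.

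Convexity can also supply the finite-state approximation, even for a system presented with an infinite-dimensional state. A system without exogenous signals is *rate-independent* if repeating an input twice in succession does not change its output. This is the usual defining property of hysteresis.

**Proposition 2.** *Every convex, Lipschitz, rate-independent system is a uniform limit of bounded max-gated ICRNNs.*

The proof is in Appendix B.

### B. Cumulative costs

A control objective may be convex after summation even though its individual stage costs are not. Such objectives are also covered.

**Theorem 2 [Cumulative costs].** *Let $J$ be a convex system without exogenous signals that is $LT$-Lipschitz on horizon $T$. Suppose a finite-state model satisfies*
$$\Big|J(\mathbf u)-\sum_{t=1}^Th(q_t)\Big|\le\epsilon T+c_0$$
*for all $T$ and $\mathbf u$. Then for every $\delta>0$ there are a bounded max-gated ICRNN and a constant $c_1$ such that, for all $T$ and $\mathbf u$,*
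$$\Big|J(\mathbf u)-\sum_{t=1}^Ty_t\Big|\le(4\epsilon+\delta)T+c_1.$$

Consequently, the linear program of Proposition 1 returns controls whose true average cost is within $8\epsilon+2\delta+2c_1/T$ of optimal. The same network works for every horizon and every constraint set. The proof is in Appendix C.

### C. Max gates vs. scalar activations

The max gates in these results cannot be replaced by scalar activations.

**Theorem 3 [Failure of scalar activations].** *A scalar-activation ICRNN of dimension $n$ has worst-case error at least $1/48$ for $F_{\rm sw}$ on every horizon $T\ge2n+5$. This holds even if its weights and activations vary with time.*

Thus such a network needs about as much memory as it takes to store the whole input, while two max units are exact. The proof, in Appendix D, also shows that Theorem 2 fails for scalar activations.

Theorem 1 gives no explicit size. The next result gives one at the price of a factor two in accuracy. It also shows that convexity can have a large cost in memory.

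**Theorem 4 [Efficiency of representation].**

1. *Let $F$ be convex and $L$-Lipschitz, without exogenous signals, and within $\epsilon$ of an $N$-state model. For $0<\delta\le L/2$, it is within $2\epsilon+\delta$ of a bounded max-gated ICRNN with $\exp\big(O(dN^3(L/\delta)\log(L/\delta))\big)$ units.*
2. *Let $F_W$ be the largest absolute value of the last $W$ scalar inputs. It is within $1/20$ of a model with $(W+1)^9$ states. Every monotone convex model with error below $1/16$ has dimension at least $\sqrt W-1$.*

In the second statement, the convex dimension is exponential in the number of bits used by the unrestricted model. The proof is in Appendix E.

## IV. Summary and Discussion

Over unbounded horizons, scalar-activation ICRNNs miss even simple convex systems. Bounded max-gated networks approximate exactly those convex Lipschitz systems that finite-state models approximate, with the same optimal error, and their control problems are linear programs.

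These results concern representation and give no training guarantee. The size bounds in Theorem 4 remain far apart. We also leave open the case of systems with an exact finite-dimensional realization that no finite-state model can approximate.

## Appendix

### Appendix A. Proof of Theorem 1

We use two classical results.

**Higman [14].** A quasi-order is a *well-quasi-order* (wqo) if every infinite sequence has terms $x_i\preceq x_j$ with $i<j$. Every subset $Y$ of a wqo has a *finite basis*, that is, a finite subset such that each element of $Y$ lies above one of its members. Finite sets are wqo, and the property passes to subsets, finite unions, finite products and order-preserving images. If $X$ is wqo, so are the finite sequences over $X$, where one sequence is below another if it is termwise below a subsequence.

**Simon [15].** Fix a morphism from nonempty words to a finite semigroup $\mathcal R$. Every word is the sequence of leaves of an ordered tree of height at most $9|\mathcal R|$ with the following property. Each internal node either has two children or is *idempotent*: it has at least three children, and their words all have the same image $e$, with $e^2=e$.

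**Step 1: Partial histories.** Compose relations on $Q$ from left to right, and put
$$A(v,\xi)=\{(q,\phi(q,v,\xi)):q\in Q\},\qquad R(\xi)=\bigcup_{v\in\mathcal U}A(v,\xi).$$
Let $\mathcal R$ be the finite monoid generated by the relations $R(\xi)$, with identity $I$. A *pattern* is a formal word
$$\pi=r_0\,(v_1,\zeta_1)\,r_1\cdots(v_k,\zeta_k)\,r_k,\qquad k\ge0,\tag{4}$$
where $r_i\in\mathcal R$ and the *letters* $(v_i,\zeta_i)$ lie in $\mathcal U\times\Xi$. Its *template* consists of everything except the controls $v_i$. Patterns are concatenated by multiplying the two adjacent relations. A history $(\mathbf u,\boldsymbol\xi)$ is a pattern with every $r_i=I$.

To *erase* a letter $(v,\zeta)$, replace it by $R(\zeta)$ and multiply this with its two neighbors. Write $\pi'\preceq\pi$ if $\pi'$ arises from $\pi$ by erasures. This order is compatible with concatenation. Erasing every letter leaves a relation, denoted $R(\pi)$.

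Substitute $A(v_i,\zeta_i)$ for each letter in (4) and compose. Let $\operatorname{val}(\pi)$ be the least value of $h$ on the nonempty set of states that this relation reaches from $q_0$. For a fixed template, $\operatorname{val}$ is a function on $\mathcal U^k$. Let $\operatorname{env}$ be its largest convex $L$-Lipschitz minorant. On histories, $\operatorname{val}=M$ and $\operatorname{env}=\breve M$. Always $\min h\le\operatorname{env}\le\max h$.

Erasure enlarges the reachable set, so it cannot increase $\operatorname{val}$. The envelope for an erased template is therefore a convex $L$-Lipschitz minorant for the original template. Hence
$$\pi'\preceq\pi\quad\Longrightarrow\quad\operatorname{env}(\pi')\le\operatorname{env}(\pi).\tag{5}$$

**Step 2: Sparse erasures lose little.** Fix a history, and let $\pi_D$ be the result of erasing a set $D$ of times. Define
$$m_D(\mathbf u)=\min\{\breve M(\mathbf v,\boldsymbol\xi):\mathbf v\in\mathcal U^T,\ v_t=u_t\text{ for }t\notin D\}.$$
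This function is convex and $L$-Lipschitz in the retained controls. The same minimum with $M$ in place of $\breve M$ is $\operatorname{val}(\pi_D)$. Thus
$$m_D(\mathbf u)\le\operatorname{env}(\pi_D).\tag{6}$$

Suppose $D$ is random, with $\Pr(t\in D)\le\kappa$ for every $t$. Choose a minimizer $\mathbf v^D$ for each $D$. Then $\|\mathbb E\mathbf v^D-\mathbf u\|_\infty\le2\kappa$, and Jensen's inequality gives
$$\breve M(\mathbf u,\boldsymbol\xi)-2L\kappa\le\breve M(\mathbb E\mathbf v^D,\boldsymbol\xi)\le\mathbb E\,m_D(\mathbf u).$$
So some outcome satisfies
$$\operatorname{env}(\pi_D)\ge\breve M(\mathbf u,\boldsymbol\xi)-2L\kappa.\tag{7}$$

**Step 3: Erasures that produce a wqo.** Fix $\kappa>0$ and a finite grid $V\subset\mathcal U$. Put $\Lambda=9|\mathcal R|$ and choose an integer $\ell\ge\max(2,\Lambda/\kappa)$.

Given a history with controls in $V$, take Simon's tree for $\boldsymbol\xi$ under $R$. Draw $\omega$ uniformly from $\{1,\dots,\ell\}$. At each idempotent node, erase all leaves below the children whose indices are congruent to $\omega$ modulo $\ell$. A leaf has at most $\Lambda$ ancestors, so it is erased with probability at most $\kappa$.

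We claim that all resulting patterns, over all horizons, lie in one wqo. Let $\mathcal W_0$ be the finite set consisting of $\mathcal R$ and the single letters in $V\times\Xi$. Given $\mathcal W_j$, let $\mathcal X$ consist of the concatenations of at most $\ell$ of its members. For each idempotent $e\in\mathcal R$, set
$$\mathcal Y_e=\{e\,x_1\,e\cdots x_k\,e:\ k\ge0,\ x_i\in\mathcal X,\ R(x_i)=e\},$$
and let $\mathcal W_{j+1}=\bigcup_e\mathcal X\mathcal Y_e\mathcal X$. Taking $e=I$ shows that $\mathcal W_{j+1}$ contains $\mathcal X$, and hence $\mathcal W_j$.

If $\mathcal W_j$ is wqo, so is $\mathcal X$. The map $(x_1,\dots,x_k)\mapsto e\,x_1\,e\cdots x_k\,e$ preserves Higman's order, because erasing an unmatched $x_i$ turns $e\,x_i\,e$ into $e^3=e$. So each $\mathcal Y_e$ is wqo, and so is $\mathcal W_{j+1}$.

By induction, the erasures within a subtree of height at most $j$ produce a pattern in $\mathcal W_j$. This is immediate for leaves and binary nodes. At an idempotent node, each erased child becomes $e$. Between consecutive erased children lie $\ell-1$ children, whose concatenation belongs to $\mathcal X$ and has image $e$. Fewer than $\ell$ children lie before the first erased child, and fewer than $\ell$ after the last. If no child is erased, the node has fewer than $\ell$ children. This proves the claim, with the wqo $\mathcal W_\Lambda$.

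**Step 4: Searching for patterns.** For any finite nonempty set $\mathcal B$ of patterns, we construct a bounded $L$-Lipschitz network (2) such that
$$G\le\breve M,\qquad G(\mathbf u,\boldsymbol\xi)\ge\operatorname{env}(\pi)\quad\text{if }\pi\in\mathcal B\text{ and }\pi\preceq(\mathbf u,\boldsymbol\xi).\tag{8}$$

Take $\pi\in\mathcal B$, written as in (4). A convex $L$-Lipschitz function $f$ on a cube has a convex $L$-Lipschitz extension $x\mapsto\min_v(f(v)+L\|x-v\|_\infty)$. Hence the envelope for the template of $\pi$ has an affine minorant
$$c+\sum_{i=1}^kp_i^\top v_i,\qquad\sum_i\|p_i\|_1\le L,\tag{9}$$
that is tight at the controls of $\pi$.

Introduce units $z^{i,r}$ for $0\le i\le k$ and $r\in\mathcal R$, and fix a large penalty $K>0$. Initially $z^{0,I}=0$ and all other units equal $-K$. Let $z_t^{i,r}$ be the maximum of the terms
$$z_{t-1}^{i,r'}-K\,\mathbf 1[r'R(\xi_t)\ne r],\qquad r'\in\mathcal R,$$
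and, when $i\ge1$ and $r=I$, of the additional term
$$z_{t-1}^{i-1,r_{i-1}}+p_i^\top u_t-K\,\mathbf 1[\xi_t\ne\zeta_i].$$
Run these networks in parallel for all $\pi\in\mathcal B$, and output the largest of the values $z_T^{k,r_k}+c$.

After unrolling, each unit is a maximum over paths, and each path uses each $p_i$ at most once. So $G$ is $L$-Lipschitz, and every unit is at most $L$. For each $i$, the quantity $\max_rz_t^{i,r}$ never decreases, so every unit is at least $-2K$.

The paths to $z_T^{k,r_k}$ without a penalty correspond exactly to the ways of erasing the history down to the template of $\pi$. Such a path contributes (9) evaluated at the retained controls. This is at most $\breve M$ by (5), and it equals $\operatorname{env}(\pi)$ when those controls are the controls of $\pi$. Any other path contributes at most $c+L-K$, which is below $\min h$ for large $K$. This proves (8).

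**Proof of Lemma 1.** Take $\kappa=\delta/(6L)$, and a grid $V$ within distance $\kappa$ of every point of $\mathcal U$. Consider the finitely many levels $\theta=\min h+j\delta/3\le\max h$, for integers $j\ge0$. For each level, choose a finite basis of
$$\{\pi\in\mathcal W_\Lambda:\operatorname{env}(\pi)\ge\theta\}.$$
Apply Step 4 to the union of these bases.

For a grid history, Steps 2 and 3 give $\pi_D\in\mathcal W_\Lambda$ with $\operatorname{env}(\pi_D)\ge\breve M-\delta/3$. Rounding down to a level and using (8) gives $G\ge\breve M-2\delta/3$. Both functions are $L$-Lipschitz, so passing to arbitrary controls loses at most $2L\kappa=\delta/3$. ∎

**Proof of Theorem 1.** Let $L>0$ be a Lipschitz constant of $H$. Then $H-\epsilon_1-\epsilon_2$ is a convex $L$-Lipschitz minorant of $M$, so
$$F-\epsilon_1-2\epsilon_2\le\breve M\le F+\epsilon_1.$$
Apply Lemma 1 and add $\epsilon_2$ to the output. ∎

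**Proof of Corollary 1.** Theorem 1 with $H=F$ gives one inequality. For the other, feed a bounded network $G$ with controls rounded to a finite grid. Since $F$ is Lipschitz, a fine grid increases the error by an arbitrarily small amount. It remains to show that the hidden state now takes finitely many values.

Each unit equals an initial value plus the weight of a walk in a finite graph. The edges of this graph are the terms of (2), labeled by a grid control and an exogenous symbol. Decompose the walk into a simple path and simple cycles. No cycle has positive weight, since repeating its inputs would make the state unbounded. There are finitely many simple cycles, and the state is bounded below, so only boundedly many negative cycles occur in the decomposition. Hence finitely many values are possible. ∎

### Appendix B. Proof of Proposition 2

Rate independence makes $F$ constant on all-zero inputs, so the Lipschitz condition makes it bounded. We first show that inserting a loop cannot lower the output:
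$$F(x\,a\,y)\le F(x\,a\,g\,a\,y)\tag{10}$$
for every control $a$ and all words $x,g,y$.

The word $x\,a\,(a^{|g|}a)^k\,y$ has output $F(xay)$. Replacing any one of its $k$ blocks $a^{|g|}$ by $g$ gives output $F(xagay)$. The average of these $k$ modified words is within $2/k$ of the original. Convexity gives (10) up to $2L/k$, and we let $k\to\infty$.

For words over a finite grid, write $x\sqsubseteq y$ if they have the same first letter and the same last letter, and the sequence of consecutive pairs of $x$ is a subsequence of that of $y$. By Higman's theorem this is a wqo. If $x\sqsubseteq y$, then $y$ arises from $x$ by inserting loops, so $F(x)\le F(y)$.

Each set $\{F\ge\theta\}$ of grid words is therefore the set of words above a finite basis. A finite automaton recognizes it by matching pairs greedily. Using finitely many levels and a fine grid, we obtain finite-state models arbitrarily close to $F$. Corollary 1 applies. ∎

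### Appendix C. Proof of Theorem 2

Let $N=|Q|$ and $b=\max|h|$. Let $R$ be the one-step reachability relation, and choose $P\ge1$ such that $e=R^P$ is idempotent. Then $e$ is transitive, and it describes reachability in any positive multiple of $P$ steps.

Write $c(q,w)$ for the sum of the model's outputs on the word $w$, starting from $q$. Let $\ell$ be a large multiple of $P$. Call $w\in\mathcal U^\ell$ *recurrent at $q$* if its run from $q$ ends at a state $q^+$ with $(q^+,q)\in e$.

**Step 1: Comparing starting states.** Suppose $q$ is reachable from $q_0$, the word $w$ is recurrent at $q$, and $(q,q')\in e$. We claim that
$$c(q,w)\le c(q',w)+2\epsilon\ell+2bPN^2.\tag{11}$$

Run $w$ from both states and record the pair of states every $P$ steps. Every recorded pair $(a,a')$ lies in $e$, since $(a,q)$ and $(q,a')$ do. Remove cycles from this sequence of pairs. This partitions the length-$P$ blocks of $w$ into loops and a remainder of fewer than $N^2$ blocks. The remainder accounts for the last term of (11).

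Let $x$ be one of the loops, returning both $a$ and $a'$ to themselves. Choose a word $u$ leading from $q_0$ to $a$, and a word $y$ of length $|x|$ leading from $a$ to $a'$. For $\nu\ge k$, the words
$$v_i=u\,x^{i-1}\,y\,x^{\nu-i},\qquad 1\le i\le k,$$
have a common length $T$, and their average is within $2/k$ of $ux^\nu$. Therefore
$$J(ux^\nu)\le\max_iJ(v_i)+2LT/k.$$
Divide by $\nu$, let $\nu\to\infty$, and then let $k\to\infty$. We obtain $c(a,x)\le c(a',x)+2\epsilon|x|$. Summing over the loops proves (11).

**Step 2: A convex stage cost.** For a past $u$ and a window $w\in\mathcal U^\ell$, define
$$\Gamma(u,w)=\limsup_{k\to\infty}\ \min_{g_1,\dots,g_k\in\mathcal U^P}\frac{J(u\,g_1w\cdots g_kw)}{|u|+k(\ell+P)}.$$
Partial minimization and upper limits preserve convexity, so $\Gamma$ is jointly convex. It is also $L$-Lipschitz.

Define $\gamma$ in the same way, with the model's total cost in place of $J$. Then $|\Gamma-\gamma|\le\epsilon$, and $\gamma$ depends on $u$ only through the state $q$ that $u$ reaches.

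Suppose $w$ is recurrent at $q$. We may choose the $g_i$ so that every copy of $w$ starts at $q$. For arbitrary $g_i$, every copy starts at a state $q'$ with $(q,q')\in e$, and (11) applies. Hence, for $\ell$ large enough in terms of $b,P,N,\epsilon,\delta$,
$$-2\epsilon-\delta/2\le\gamma(q,w)-c(q,w)/\ell\le\delta/2.\tag{12}$$

**Step 3: Approximation and summation.** Regard $uw\mapsto\Gamma(u,w)$ as a system, with output zero on inputs shorter than $\ell$. A finite-state model can round the controls, store the last $\ell$ of them, pass older ones to the given model, and output $\gamma$. Its error is at most $\epsilon$ plus an arbitrarily small amount.

Theorem 1 gives a bounded max-gated network within $\epsilon+\delta/2$ of $\Gamma$. Add $\epsilon$ to its output. By (12), whenever the latest window is recurrent at its starting state, this output is within $3\epsilon+\delta$ of the model's average cost over the window.

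If a window is not recurrent, its starting state cannot reappear a positive multiple of $\ell$ steps later. So each residue class modulo $\ell$ contains at most $N$ nonrecurrent windows. These windows and the first $\ell$ steps contribute a bounded error. Finally, the sum of all window averages differs from $\sum_th(q_t)$ by at most $2b\ell$. Adding the error $\epsilon T+c_0$ completes the proof. ∎

### Appendix D. Proof of Theorem 3

We need two observations.

**Invisible directions.** In a monotone convex model, the $n$ state coordinates $z(\mathbf u)$ are convex in the past inputs. Choose a subgradient of each coordinate at $\mathbf u$, and use these as the rows of a matrix $Z$. Then, coordinatewise,
$$z(\mathbf u+\mathbf v)\ge z(\mathbf u)+Z\mathbf v.\tag{13}$$
Any $n+1$ input positions support a nonzero $\mathbf v$ with $Z\mathbf v=0$. We call such a direction *invisible at $\mathbf u$*.

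**Increasing increments.** For a scalar-activation network and a fixed input $u$,
$$\Psi(z+\Delta,u)-\Psi(z,u)\le\Psi(z'+\Delta,u)-\Psi(z',u)\quad\text{if }z\le z',\ \Delta\ge0.\tag{14}$$
This is a form of the property used in [13]. It holds for coordinates and constants, and it survives nonnegative combinations. If a nondecreasing $f$ satisfies it, then the second increment of $f$ starts no lower than the first and is no shorter. A convex nondecreasing $\sigma$ gains at least as much on the second interval, so $\sigma\circ f$ satisfies it too.

Scale inputs and outputs by six, and let $\epsilon$ be the scaled error on horizon $T$. We show that $\epsilon\ge1/8$. Consider inputs of the form
$$\big(\,\mathbf 1+s\boldsymbol\gamma,\ \ -4\cdot\mathbf 1+r\boldsymbol\alpha,\ \ -4+\beta\,\big),$$
whose three parts have lengths $T-n-2\ge n+3$, $n+1$ and $1$. Let $z(s,r)$ be the state after the second part. We write the output as $\Psi(z(s,r),\beta)$.

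Choose $\boldsymbol\gamma\ne0$ with first and last entries zero, invisible at $\mathbf 1$ for the state after the first part. Scale it so that its largest upward swing is one. Then $\|\boldsymbol\gamma\|_\infty\le1$. Each coordinate of that state is convex in $s$ and minimal at $s=0$, so it is nondecreasing for $s\ge0$. By monotonicity, the same is true of $z(s,r)$.

Choose $\boldsymbol\alpha$ invisible at the input with $(s,r)=(4,0)$, for the state after the second part. Normalize it so that $\|\boldsymbol\alpha\|_\infty=1$ and its least entry is $-1$. With $z^\circ=z(4,0)$, inequality (13) gives a vector $g$ such that
$$z(s,r)\ge z^\circ+(s-4)g\qquad\text{for all }s,r.\tag{15}$$

Take $r\in\{0,2\}$, $2r\le s\le5$ and $\beta\in\{2,3,4\}$. All inputs lie in $[-6,6]$. The first part stays at or above $-4$ and has swing $s$. Swings ending in the second part are at most $2r$. The least input is $-4-r$. Thus the target output is $\max(s,r+\beta)$.

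Let $(\lambda,p)$ be a subgradient of $\Psi$ at $(z^\circ,3)$. Then $\lambda\ge0$, and since $\Psi(z^\circ,3)\ge4-\epsilon$,
$$\lambda^\top(z(s,r)-z^\circ)+p(\beta-3)\le\max(s,r+\beta)-4+2\epsilon.$$
We use this at three values of $(s,r,\beta)$.

- At $(3,0,3)$, together with (15), it gives $\lambda^\top g\ge1-2\epsilon$.
- At $(4,0,4)$, it gives $p\le2\epsilon$.
- At $(4,2,2)$, it then gives $\lambda^\top(z(4,2)-z^\circ)\le4\epsilon$.

Put $\Delta=z(5,2)-z(4,2)\ge0$. By (15) and these bounds, $\lambda^\top\Delta\ge1-6\epsilon$. Also $z(4,2)\ge z^\circ$, so (14) yields
$$1-6\epsilon\le\Psi(z^\circ+\Delta,3)-\Psi(z^\circ,3)\le\Psi(z(5,2),3)-\Psi(z(4,2),3)\le2\epsilon.$$
The last inequality holds because both target outputs equal five. Hence $\epsilon\ge1/8$. ∎

For cumulative costs, repeat the last input many times. This leaves the swing unchanged, and the average of the subsequent outputs is again a scalar-activation function of $(z,\beta)$. The same proof then shows that no such network approximates $\sum_{t\le T}F_{\rm sw}(u_1,\dots,u_t)$ by $\sum_ty_t$ within $cT+O(1)$ for any $c<1/48$.

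### Appendix E. Proof of Theorem 4

**First statement.** We use the notation of Appendix A. The powers of a relation on $N$ points are periodic from exponent $(N-1)^2+1$ onward [18]. Put $e=R^{N^2}$. The map $X\mapsto XR$ preserves inclusion on the family $\{Ye:Y\subseteq Q\}$, and some power of it is the identity there. It therefore preserves the *height* of a set, meaning the length of the longest strictly descending chain from that set within the family. Heights lie between $0$ and $N$.

Let $k=\lceil4L/\delta\rceil$, and take a grid $V$ of $(O(L/\delta))^d$ points within $\delta/(4L)$ of every control. Cut a grid history into blocks of length $N^2$, and erase the complete blocks in one random residue class modulo $k$. By (7), some class gives
$$\operatorname{val}(\pi_D)\ge\operatorname{env}(\pi_D)\ge\breve M-\delta/2.$$

Let $X_i$ be the set of states reachable just after the $i$th erased block. It belongs to the family above, and $X_{i+1}\subseteq X_iR^{kN^2}$. A strict inclusion lowers the height, so it occurs at most $N$ times. Whenever equality holds, erase all letters between the two blocks. This changes none of the sets $X_i$.

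We obtain a pattern $\pi'$ with $\operatorname{val}(\pi')=\operatorname{val}(\pi_D)$. It consists of at most $N+2$ runs of at most $kN^2$ consecutive letters. Since $\breve M\ge F-\epsilon\ge M-2\epsilon$, inequality (6) gives $\operatorname{env}(\pi')\ge\operatorname{val}(\pi')-2\epsilon$.

Apply Step 4 of Appendix A to all grid patterns of this shape. Each has $O(kN^3)$ letters and at most $N+3$ relations other than $I$, and $|\mathcal R|\le2^{N^2}$. So the total number of units is $\exp(O(kN^3\log|V|))$, as claimed. After the loss of $\delta/2$ from rounding,
$$F-3\epsilon-\delta\le G\le F+\epsilon.$$
Adding $\epsilon$ to the output proves the statement.

**Second statement.** For $j=1,\dots,9$, store the time since $|u_t|$ was last at least $j/10$, capped at $W$. These counters locate $F_W$ in an interval of length $1/10$, whose midpoint has error at most $1/20$.

Now take a monotone convex model of dimension $n$ with error $\epsilon<1/16$. The first $W-1$ times contain $B=\lfloor(W-1)/(n+1)\rfloor$ consecutive blocks of length $n+1$. Let $z(\cdot)$ be the state at time $W-1$.

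Set $\mathbf v_0=0$. Obtain $\mathbf v_b$ from $\mathbf v_{b-1}$ by adding a direction that is invisible at $\mathbf v_{b-1}$, is supported on block $b$, and has sup norm $1/2$. By (13), the states $a_b=z(\mathbf v_b)$ satisfy $a_0\le a_1\le\dots\le a_B$.

Fix $b\ge1$, and feed zeros until the window begins at block $b$. The resulting output is a convex nondecreasing function of the state at time $W-1$. At $a_{b-1}$, $a_b$, $a_B$ and $z(2\mathbf v_b)$, it is within $\epsilon$ of $0$, $1/2$, $1/2$ and $1$, respectively. Convexity also gives $z(2\mathbf v_b)-a_b\ge a_b-a_0$. A subgradient $\lambda\ge0$ at $a_b$ therefore satisfies
$$\lambda^\top(a_b-a_{b-1})\ge\tfrac12-2\epsilon,\qquad\lambda^\top(a_B-a_b)\le2\epsilon,\qquad\lambda^\top(a_b-a_0)\le\tfrac12+2\epsilon.$$

Since $\epsilon<1/16$, it follows that $\lambda^\top(a_b-a_{b-1})>\frac12\lambda^\top(a_B-a_0)$. So some coordinate makes more than half of its total increase at step $b$. Each coordinate can do this only once. Hence $B\le n$, which gives $W\le(n+1)^2$. ∎
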